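# Giant Components of *k*-Accessible Networks: Theory and Examples

Claude

*Autonomous unpublished manuscript*

ABSTRACT

We give a short counting proof of the main theorem of Safaei and Sergienko on correspondent banking networks. The theorem states that a minimal $k$-accessible digraph of order $N\le 2k$ has a unique giant strongly connected component, which has $k+1$ vertices and no outward edge. The proof uses one observation: a sink component of any other order contributes, by itself, more variance than the whole optimal network. The argument identifies all optimal networks and also applies when the variance is not minimal. We further show that the condition $N\le 2k$ is necessary, and determine the optimal networks when it fails.

## 1. INTRODUCTION

A correspondent banking (CB) network can be modeled as a digraph whose vertices are banks and whose edges are payment relationships. The *accessibility* of a bank is the number of other banks to which it can route a payment. We study what can be inferred about a network when these numbers are concentrated around one value $k$.

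### 1.1. The Aim of the Work

Safaei and Sergienko (2019) observed such concentration in payment data and named it *$k$-accessibility* [1]. Their central result, Theorems 2 and 3 of [1], concerns minimal $k$-accessible digraphs of order $N$ with $k\ge N/2$. Such a digraph has variance $1-\frac{k+1}{N}$ and a unique giant strongly connected component (SCC), of order $k+1$ and without an outward edge. This result is their reason for confining network optimization to a single component. Our aim is to prove it directly from the definitions.

### 1.2. Literature Review

The only earlier argument that we know is the one in [1]. It sets up an integer program for acyclic digraphs, infers the form of the optimum from numerical runs, and closes a cycle in that optimum. An exchange of components then makes the SCC a sink, and uniqueness is argued from a limit in a family of examples. The optimal construction and the value of its variance are due to [1].

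We use two standard ideas. The first is that every vertex of a finite digraph reaches a sink component. This belongs to the theory of point bases of König (1936) and of Harary, Norman and Cartwright (1965) [2, 3]. The second is the folklore remark that two components cannot each contain more than half of the vertices; see [4, Lemma B.1] for a recent use.

A separate question in [1] is how few edges a digraph of given order and diameter can have. This was studied earlier by Goldberg (1966) and by Hirschberg and Wong (1979) [5, 6]; see also Berge (1973) [7].

### 1.3. Contribution

Theorem 1 contains the main theorem of [1], and its proof is independent of everything that follows it. The later statements settle its scope. They cover other readings of "minimal" and "variance", the range $k<N/2$, and larger variances. Where a literal reading of [1] is false, we give a counterexample and a valid replacement.

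### 1.4. Methodology

All vertices of a sink component of order $s$ have accessibility $s-1$, whatever the rest of the network looks like. Their contribution to the variance is therefore known exactly. Comparing this one number with $k$ gives the order of the component, and the order gives uniqueness. No optimization model, induction or exchange argument is needed.

### 1.5. Assumptions and Structure of the Paper

1. Digraphs are finite and weakly connected, without loops or parallel edges. Cycles of length two are allowed.
2. The order $N$ and the integer $k$ are fixed, with $1\le k\le N-1$.

Section 2 gives the definitions and Section 3 the proofs. Section 4 tests the hypotheses on small examples, and Section 5 concludes.

## 2. NETWORK MODEL AND DEFINITIONS

***Vertex Accessibility***: $R(v)$ is the set of vertices reachable from $v$, including $v$, and $acc(v)=|R(v)|-1$. The mean accessibility is denoted by $\mu$.

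***Sink***: an SCC, possibly a single vertex, with no outward edge. Every vertex $v$ reaches a sink. Indeed, choose $w\in R(v)$ with $|R(w)|$ smallest. Then $R(u)=R(w)$ for all $u\in R(w)$, so $R(w)$ is a sink.

***Cost and Variance***:

$$S=\sum_{v}\big(acc(v)-k\big)^2,\qquad \sigma=\frac SN .$$

The variance $\sigma$ is the objective function (1) of [1].

***Admissible Digraph***: a digraph with $|\mu-k|<\frac12$, which is constraint (1.4) of [1]. Since $|x|\le x^2$ for integers $x$,

$$|\mu-k|\le\sigma. \tag{1}$$

Hence every digraph with $\sigma<\frac12$ is admissible.

***Minimal $k$-accessible (M$^k$A) Digraph***: an admissible digraph with the least variance and, subject to that, the fewest edges. The definition in [1] asks for negligible variance without giving a threshold, and the proofs there take this to mean the least $\sigma$. We follow those proofs. Corollaries 1 and 2 and Proposition 1 treat the other readings.

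***$s$-Funnel***: a digraph with an SCC of order $s$ that contains the head of every edge. Accessibility equals $s-1$ inside this SCC and $s$ outside it. Thus a $(k+1)$-funnel has cost $N-k-1$, and a $k$-funnel has cost $k$.

***$p$-Clan***: a strongly connected digraph of diameter at most $p$.

## 3. NETWORK ANALYTICS

### 3.1. Inferences on M$^k$A Digraphs

**Theorem 1:** Let $k\ge N/2$.

(a) If $S<k$, and in particular if $\sigma<\frac12$, then the digraph has exactly one sink $C$. It has order $k+1$, every vertex reaches it, and it consists precisely of the vertices of accessibility $k$.

(b) The least variance is $\sigma^*=1-\frac{k+1}{N}$. It is attained exactly by the $(k+1)$-funnels.

(c) The M$^k$A digraphs are exactly those formed by a directed cycle of length $k+1$ and one edge from each remaining vertex to the cycle. In particular, each has a unique SCC with more than one vertex, and this SCC has order $k+1$ and no outward edge.

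**Proof:** (a) A sink of order $s$ contributes $s(s-k-1)^2$ to $S$. We have

$$s\,|s-k-1|\ge k\qquad\text{whenever } s\ne k+1. \tag{2}$$

This is clear for $s>k+1$, and for $1\le s\le k$ the left side equals $k+(s-1)(k-s)$. So $S<k$ forces every sink to have order $k+1>N/2$. Distinct sinks are disjoint, so there is only one, $C$, and every vertex reaches it. Accessibility is therefore $k$ on $C$ and at least $k+1$ elsewhere.

(b) A $(k+1)$-funnel has cost $N-k-1<k$, so (a) applies to every digraph of least cost. Each of its $N-k-1$ vertices outside $C$ contributes at least 1. All of them contribute exactly 1 if and only if none has an edge to another, that is, if and only if the digraph is a $(k+1)$-funnel.

(c) These funnels are admissible because $\sigma^*<\frac12$. Each of their vertices has an outward edge, so they have at least $N$ edges. Equality means that every out-degree is 1, which gives exactly the digraphs described. $\square$

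This completes the proof of the main theorem. The conclusion about the giant SCC also holds if we fix a tolerance for the variance and minimize only the number of edges.

**Corollary 1:** Let $k\ge N/2$ and $\sigma^*\le\tau<k/N$. Among admissible digraphs with $\sigma\le\tau$, each one with the fewest edges has exactly one directed cycle. This cycle is a sink of order $k+1$.

**Proof:** By Theorem 1(a), every vertex has an outward edge. By Theorem 1(c), $N$ edges suffice. So every out-degree is 1, and every directed cycle is a sink. The claim follows from Theorem 1(a). $\square$

Nor does it matter whether deviations are measured from $k$ or from the mean.

**Corollary 2:** Let $k\ge N/2$. The admissible digraphs with the least variance about $\mu$ are exactly the $(k+1)$-funnels.

**Proof:** The variance about $\mu$ is $\sigma-(\mu-k)^2$. For a $(k+1)$-funnel it equals $\sigma^*(1-\sigma^*)<\frac14$. Any other admissible digraph has $\sigma>\sigma^*$. If $\sigma\ge\frac12$, its variance about $\mu$ exceeds $\frac14$. If $\sigma<\frac12$, then by (1) that variance is at least $\sigma(1-\sigma)>\sigma^*(1-\sigma^*)$. $\square$

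### 3.2. Inferences under Weaker Hypotheses

Theorem 3 of [1] does not repeat the condition $k\ge N/2$, which appears in Theorem 2 and in the summary of that paper. To examine smaller $k$, we need a different reason for uniqueness.

**Lemma 1:** If some vertex does not reach a sink $C$ of order $s$, then $S\ge (s+1)^2/2$.

**Proof:** By weak connectivity, some edge joins a vertex $u$ that reaches $C$ and a vertex $v$ that does not. Its direction must be $u\to v$. The sets $\{u\}$, $C$ and $R(v)$ are disjoint subsets of $R(u)$, so $acc(u)-acc(v)\ge s+1$. Apply $a^2+b^2\ge(a-b)^2/2$ with $a=acc(u)-k$ and $b=acc(v)-k$. $\square$

**Theorem 2:** If $k<N/2$, the least variance is $k/N$. It is attained exactly by the $k$-funnels and, when $N=2k+1$, also by the $(k+1)$-funnels. All of these are admissible.

**Proof:** Comparison with a $k$-funnel shows that a digraph of least cost has $S\le k$. Let $C$ be one of its sinks, of order $s$. Then $s(s-k-1)^2\le k$, which together with (2) gives $s\in\{k,k+1\}$. Since $(s+1)^2/2>k$, Lemma 1 shows that every vertex reaches $C$.

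Vertices outside $C$ thus have accessibility at least $s\ge k$. The cost is therefore at least that of an $s$-funnel, with equality only for an $s$-funnel. The two funnel costs satisfy $k\le N-k-1$, with equality only when $N=2k+1$. Admissibility follows from $k/N<\frac12$. $\square$

So an M$^k$A digraph has a unique sink for every $k$, but the order $k+1$ is guaranteed only when $k\ge N/2$. The same two inequalities allow variances far above the minimum.

**Theorem 3:** If $S\le k^2/4$, the digraph has a unique sink, whose order differs from $k+1$ by at most $S/k$. In particular, if $k\ge N/2$ and $\sigma\le k/8$, there is a unique sink and its order is within $2\sigma$ of $k+1$.

**Proof:** For a sink of order $s$, (2) gives $k\,|s-k-1|\le s(s-k-1)^2\le S$. Hence $s>3k/4$, and $(s+1)^2/2>9k^2/32>S$. By Lemma 1, every vertex reaches this sink, so there is no other. The last statement follows from $S=N\sigma\le 2k\sigma$. $\square$

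The informal definition in [1] measures variance only on a *core* of unspecified size. Under that reading, no cycle need exist. Take a directed path on $k$ vertices, and add an edge to its first vertex from each of $N-k$ further vertices. The result is a tree in which $N-k$ vertices have accessibility exactly $k$. Any larger set of such vertices does force a cycle.

**Proposition 1:** Let $G$ be the set of vertices of accessibility $k$, and let $g=|G|$. Every vertex of $G$ lies in an SCC of order between $g+k+1-N$ and $k+1$. If $g>2(N-k-1)$, then $G$ is a single SCC.

**Proof:** Let $v\in G$ and $w\in R(v)$. Then $R(w)\subseteq R(v)$, with equality if and only if $w\in G$. So the SCC of $v$ is $R(v)\cap G$, and both bounds follow from $|R(v)|=k+1$. If $g>2(N-k-1)$, each such SCC contains more than half of $G$, so there is only one. $\square$

### 3.3. Inferences on $p$-Clan Digraphs

For completeness, we also treat the separate edge-count statement of [1]. Let $m^*(N,p)$ be the least number of edges in a $p$-Clan of order $N$, where $p\ge2$. Theorem 5 of [1] gives the value $(1+\frac2p)(N-1)$ when $p$ divides $2(N-1)$, and $2N-p$ otherwise. Both cases have counterexamples (Section 4). The first expression is, however, a classical lower bound for digraphs other than cycles.

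**Goldberg's Theorem [5]:** A $p$-Clan of order $N$ that is not a directed cycle has at least $(1+\frac2p)(N-1)$ edges.

Appendix A gives a direct proof.

**Corollary 3:** If $p\ge N-1$, then $m^*(N,p)=N$. If $2\le p\le N-2$, then

$$N-1+\left\lceil\frac{2(N-1)}{p}\right\rceil\le m^*(N,p)\le N-1+\left\lceil\frac{N-1}{\lfloor p/2\rfloor}\right\rceil .$$

**Proof:** A strongly connected digraph has at least $N$ edges, and the directed cycle has $N$ edges and diameter $N-1$. This gives the first claim and, with Goldberg's Theorem, the lower bound.

For the upper bound, use the classical *rosette*. Fix a hub, split the other vertices into as few groups of size at most $\lfloor p/2\rfloor$ as possible, and join each group with the hub in a directed cycle. All distances to and from the hub are at most $\lfloor p/2\rfloor$. The number of edges is $N-1$ plus the number of groups. $\square$

The two bounds agree for even $p$. We do not determine $m^*(N,p)$ for all odd $p$.

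## 4. EXAMPLES

Table 1 lists five networks that can be checked by hand.

**Table 1.** Accessibility and cost in small networks

| Example | $N$ | $k$ | Digraph | Accessibilities | $S$ |
|---|---|---|---|---|---|
| 1 | 6 | 3 | 4-funnel | 3, 3, 3, 3, 4, 4 | 2 |
| 2 | 6 | 3 | 3-funnel | 2, 2, 2, 3, 3, 3 | 3 |
| 3 | 6 | 2 | 3-funnel | 2, 2, 2, 3, 3, 3 | 3 |
| 4 | 6 | 2 | 2-funnel | 1, 1, 2, 2, 2, 2 | 2 |
| 5 | 9 | 6 | 7-cycle entered by a path on two further vertices | 6 (seven times), 7, 8 | 5 |

Example 1 has the least variance. Example 2 has $S=k$ and no SCC of order $k+1$, so the inequality $S<k$ in Theorem 1(a) is sharp. Examples 3 and 4 show a sink of order $k$ outperforming one of order $k+1$ when $k<N/2$.

Example 5 is edge-minimal in the sense of Corollary 1 with $\tau=5/9$, although the least cost is 2. Thus least variance does not follow from edge-minimality, which is why it is part of our definition of an M$^k$A digraph.

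For $p$-Clans, the directed 6-cycle has diameter 5 and 6 edges, whereas the formula of [1] gives 7. The rosette with groups of sizes 2, 2, 2, 1 has order 8, diameter 4 and 11 edges, whereas the formula gives 12. The values 6 and 11 agree with the computations tabulated in [1].

## 5. CONCLUSIONS

The giant component theorem for $k$-accessible networks follows from inequality (2). A sink of the wrong order costs at least $k$, while the optimal network costs $N-k-1$. The condition $k\ge N/2$ says precisely that the second number is smaller than the first.

Theorem 1 measures variance over all vertices, so a single bank without an outward edge already contributes $k^2$ to the cost. For observed networks containing such banks, Proposition 1 is the applicable statement.

## Appendix A: Proof of Goldberg's Bound

We include this proof so that Section 3.3 is self-contained. We claim no novelty for it and have not compared it with the argument in [5].

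Let $D$ be a $p$-Clan, $p\ge2$, that has $m$ edges and is not a directed cycle. Put $\nu=m-N+1$. We must show that $N-1\le\nu p/2$. Call a vertex a *fork* if its out-degree is at least 2. If all vertices are forks, then $m\ge2N$ and we are done.

Otherwise, let $P=x_1\dots x_t$ be a longest fork-free path, and let $r$ be the out-neighbor of $x_t$. If $r$ were on $P$, there would be a fork-free cycle, which would be all of $D$. So $r\notin P$, and $r$ is a fork by maximality. Choose an edge $e_0$ entering $x_1$. It starts outside $P$, and hence at a fork, again by maximality.

Let $T$ be a breadth-first out-tree rooted at $x_1$. Vertices outside $P\cup\{r\}$ are descendants of $r$, with depths between $t+1$ and $p$. Let $F$ be the subtree formed by the forks and their ancestors. Call an edge of $D$ an *exit* if it starts in $F$ and is not an edge of $F$. Vertices outside $F$ have out-degree 1, so the number of exits is

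$$m-(N-|F|)-(|F|-1)=\nu .$$

The forest $T-F$ consists of fork-free paths, each entered in $T$ by its own exit. Call each path the *branch* of that exit, and give the other exits empty branches. Every branch has at most $\min\{t,p-t\}$ vertices, and $e_0$ is an exit with an empty branch.

Let $\ell\ge1$ be the number of leaves of $F$, meaning vertices with no child in $F$. Each leaf is a fork and so has at least two exits. Hence $2\ell\le\nu$, and at each leaf we may choose an exit other than $e_0$. The tree path from $r$ to the leaf, extended by the chosen branch, has at most $p-t$ vertices besides $r$. These $\ell$ paths, together with $P$ and the remaining branches, cover all vertices. Therefore

$$N-1\le t+\ell(p-t)+(\nu-\ell-1)\min\{t,p-t\}.$$

If $t\le p/2$, the right side is $\nu t+\ell(p-2t)\le\nu p/2$. If $t>p/2$, it is $p+(\nu-2)(p-t)\le\nu p/2$. $\square$
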